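\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts}
\usepackage{mdframed}
\usepackage{enumitem}
\usepackage{fullpage}

\newcommand{\Ext}{\mathrm{EXT}}
\newcommand{\ECC}{\mathrm{ECC}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\erm}{\epsilon_{sec}^{rm}}
\newcommand{\emt}{\epsilon_{sec}^{mt}}

\begin{document}

\title{A Short Security Proof for Wiretap Channels\\ with Adversarially Ordered Symmetric States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Security Proof for Wiretap Channels}
\institute{}
\maketitle

\begin{abstract}
H\"anggi, M\'endez Veiga and Wang state an achievable message length for
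wiretap codes built from an inverted two-universal hash function and an
error-correcting code, when the adversary chooses the order of symmetric
channels that occur with fixed frequencies. We derive this length from one
average over the seed and Chebyshev's inequality, without min-entropy,
smoothing or the left-over hash lemma. For random messages, the proof covers
every such hash function, code and channel. For arbitrary messages, we show
that the original statement needs an additional hypothesis, and we prove it
under either of two. The first is that the seed contains a uniform offset. The
second is that hash function and encoder are linear and the channels are
symmetric under translations, as all binary-input and ternary-input symmetric
channels are.
\end{abstract}

\section{Wiretap Channels with Adversarial States}\label{sec:intro}

In the wiretap problem, a sender transmits a message to a receiver while an
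eavesdropper observes the transmission through a second, noisier channel.
Wyner~\cite{wyner} and Csisz\'ar and K\"orner~\cite{csikor} showed that this
noise alone can hide the message, and determined the best possible rate for
memoryless channels.

A scheme has to be \emph{correct}, so that the receiver recovers the message,
and \emph{secret}. Secrecy can be required for a uniformly \emph{random}
message or, as is usual in cryptography, for \emph{arbitrary}
messages~\cite{btv}. Explicit schemes pick a random preimage of the message
under a hash function and protect it with an error-correcting
code~\cite{cds,hm,bt}.

The adversary may also have some control over the channel. In the wiretap
channel~II~\cite{ow} it selects the positions it reads. More generally, it may
select a sequence of \emph{states} in which each state $q$ has a prescribed
frequency $f_q$~\cite{gcp}. H\"anggi, M\'endez Veiga and Wang~\cite{hmw} study
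the explicit schemes in this model. Their main theorem~\cite[Theorem~4]{hmw}
asserts that, if each state gives a symmetric channel, a linear code with
$|\cV|$ codewords of length $n$ supports the asymptotic secure message length
\begin{align}\label{eq:length}
\log_2|\cV|-n\sum_q f_q\, I_q(X;Z)\ ,
\end{align}
where $I_q(X;Z)$ is the mutual information of the channel in state $q$ for a
uniform input.

Their proof sorts the output probabilities, smooths them by redistributing the
largest ones, and applies the left-over hash lemma. To pass to arbitrary
messages, it argues by induction over the coordinates that a product of
symmetric channels stays symmetric on a linear code. The shortest alternative
we know for the first part is a lemma of Tyagi and Vardy~\cite[Lemma~4]{tv},
which follows~\cite{hayashi,hm}. It applies Jensen's inequality to a logarithm
and then smooths, by splitting the channel into two parts and using the log-sum
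inequality. It requires a balanced hash function, and a tail probability of
order $o(1/n)$ at positive rates. The recent hashing bound
of~\cite[Lemma~8]{bct} also splits the distribution before hashing it.

\subsection{Our Contribution}

We replace the logarithm in the argument of~\cite{tv} by the function
$2-2/\sqrt{t}$. This function is bounded above, so unlikely outcomes need not
be removed before hashing, and the smoothing step disappears. Its expectation
also bounds the variational distance directly. We then replace the induction
of~\cite{hmw} by a single translation. The only outside tools are the
inequalities of Cauchy--Schwarz, Jensen and Chebyshev.

As in~\cite{hmw}, alphabets and state sets are finite, and the states are chosen
independently of the seed. Theorem~\ref{thm:main} shows that the
length~\eqref{eq:length} is reached, up to $o(n)$, in the following cases.
\begin{itemize}
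\item For \emph{random messages}, with every invertible two-universal hash
function, every code and all symmetric channels.
\item For \emph{arbitrary messages} in the same generality, if a uniform offset,
contained in the seed, is added to the hash value.
\item For \emph{arbitrary messages} without an offset, if hash function and
encoder are linear and the channels are symmetric under translations. This
includes all symmetric channels over $\mathbb{Z}/2$ and $\mathbb{Z}/3$. It
therefore covers both extractors proposed in~\cite{hmw}, with any binary linear
encoder.
\end{itemize}

For arbitrary messages some additional hypothesis is unavoidable. Theorem~4
of~\cite{hmw} allows any two-universal hash function, and in this form it is
false even for binary channels. Linearity is assumed in the introduction
of~\cite{hmw}, but even with it their reduction to random
messages~\cite[Theorem~3]{hmw} fails over $\mathbb{Z}/101$. The counterexamples
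are in Section~\ref{sec:counter}. One case of the linear statement is neither
proved nor refuted here: arbitrary messages without an offset, over
$\mathbb{Z}/p$ with $p\geq5$, for symmetric channels that are not symmetric
under translations. The proof given for it in~\cite{hmw} relies on the
reduction just mentioned.

The individual ingredients have appeared before. The average over the seed is
the one in~\cite{hayashi,hm,tv}. Applying Jensen's inequality to the fidelity
is Yassaee's technique for random codes~\cite{yassaee}, see also~\cite{yag}.
Hashing bounds with a free reference distribution appear in~\cite{ysp}.
Translation symmetry is the regularity condition of Delsarte and
Piret~\cite{dp}. It underlies the binary reductions in~\cite{btv,bt}
and~\cite[Appendix~C]{mktb}. An offset in the seed is used for semantic security
in~\cite{kpk}. We contribute the short proof that results from combining these
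ideas, and the counterexamples.

\paragraph{Outline: }
Section~\ref{sec:background} fixes the definitions.
Section~\ref{sec:bound} proves a bound for general channels, and
Section~\ref{sec:rate} evaluates it for symmetric states.
Section~\ref{sec:arbitrary} treats arbitrary messages and contains the main
theorem and the counterexamples. Section~\ref{sec:conclusion} concludes. The
proof of the theorem does not use the framed examples.

\section{Background and Previous Results}\label{sec:background}

\subsection{Notation}

All sets are finite and logarithms are to base $2$. We write $U$ for the uniform
distribution on the message set $\cM$. The \emph{variational distance} of two
distributions is $d(\mu,\nu)=\frac12\sum_a|\mu(a)-\nu(a)|$. Factor
$\mu-\nu=(\sqrt\mu-\sqrt\nu)(\sqrt\mu+\sqrt\nu)$ and note that
$\sum_a(\sqrt{\mu(a)}+\sqrt{\nu(a)})^2\leq4$. The Cauchy--Schwarz inequality then
gives the standard bound
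\begin{align}\label{eq:hellinger}
d(\mu,\nu)^2\leq\sum_a\Big(\sqrt{\mu(a)}-\sqrt{\nu(a)}\Big)^2
=\E\big[2-2L^{-1/2}\big]\ ,
\end{align}
where $L=\mu(A)/\nu(A)$ and $A$ is drawn from $\mu$.

\subsection{Extractors}

A hash function $\Ext\colon\cV\times\cS\to\cM$ is
\emph{two-universal}~\cite{cw} if, for a uniform seed $S$,
\begin{align*}
\Pr[\Ext(v,S)=\Ext(v',S)]\leq 1/|\cM|\qquad\text{for all }v\neq v'\ .
\end{align*}
An \emph{inverter} takes $m$ and $s$ and returns a uniform element of the
preimage $\{v:\Ext(v,s)=m\}$. Throughout, $\Ext$ is two-universal and has an
inverter, so no preimage is empty. It is \emph{balanced} if all preimages have
the same size.

Give $\cM$ the structure of an abelian group. The version of $\Ext$ \emph{with
offset} has the seed $(s,b)\in\cS\times\cM$ and the value $\Ext(v,s)+b$. It is
again two-universal, and it is inverted by applying the original inverter to
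$m-b$.

\subsection{Codes and Channels}

An \emph{encoder} is an injective map $\ECC\colon\cV\to\cX^n$. We call hash
function and encoder \emph{linear} if $\cV$, $\cM$ and $\cX$ are abelian groups
and $\ECC$ and all the maps $\Ext(\cdot,s)$ are homomorphisms. Linear maps over
a finite field are a special case. A linear hash function is balanced, because
its preimages are the cosets of its kernel.

\begin{definition}
A channel $W(z|x)$ from $\cX$ to $\cZ$ is \emph{symmetric} if $\cZ$ can be
divided into blocks such that, within each block, the rows $W(\cdot|x)$ are
rearrangements of one another, and so are the columns $W(z|\cdot)$. It is
\emph{strongly symmetric} if one block suffices. If $\cX$ is an abelian group,
the channel is \emph{symmetric under translations} if for each $a\in\cX$ there
is a permutation $\pi_a$ of $\cZ$ with
\begin{align*}
W(\pi_a(z)\,|\,x+a)=W(z|x)\qquad\text{for all }x,z\ .
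\end{align*}
\end{definition}

\subsection{The Protocol and its Secrecy}

We analyze the seeded scheme of~\cite{bt}, which is Protocol~1 in~\cite{hmw}.
Given a public uniform seed $S$ and a message $m$, the sender draws $V$ with the
inverter and transmits $\ECC(V)$. The receiver decodes and applies
$\Ext(\cdot,S)$. The result is $m$ whenever the decoder recovers $V$, so
correctness depends only on the code.

The adversary fixes a strategy $w$, independently of the seed, and obtains $S$
and a channel output $Z\in\cZ^n$. Let $W^w(z|v)$ be the probability of the output
$z$ when $\ECC(v)$ is sent. Let $P_{s,m}$ be the average of $W^w(\cdot|v)$ over
the preimage of $m$ under the seed $s$, and let $P$ be its average over all of
$\cV$. The secrecy parameters for \emph{random} and for \emph{arbitrary}
messages are
\begin{align*}
\erm=\max_w\, d(P_{MSZ},\,U\times P_{SZ})\ ,\qquad
\emt=\max_w\,\max_{m,m'}\,\E_S\, d(P_{S,m},P_{S,m'})\ ,
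\end{align*}
where $P_{MSZ}$ refers to the protocol run on a uniform message $M$. For fixed
$w$, put
\begin{align*}
\Delta_m=\E_S\, d(P_{S,m},P)\ ,\qquad
\bar\Delta=\frac1{|\cM|}\sum_m\Delta_m\ .
\end{align*}
The triangle inequality gives
\begin{align}\label{eq:triangle}
\emt\leq 2\max_w\max_m\Delta_m\ .
\end{align}

\section{Security Bound}\label{sec:bound}

In this section the channel and the encoder are arbitrary. Fix a strategy $w$
and consider the experiment in which $V$ is chosen before the message: $V$ is
uniform on $\cV$, $Z$ is drawn from $W^w(\cdot|V)$, the uniform seed $S$ is
independent of $(V,Z)$, and $M=\Ext(V,S)$. Let $\mu$ be the distribution of
$(M,S,Z)$, and put
\begin{align*}
\nu=U\times P_S\times P\ ,\qquad \delta=d(\mu,\nu)\ .
\end{align*}

\subsection{A General Bound}

\begin{lemma}\label{lem:bound}
For every distribution $Q$ on $\cZ^n$ and every $\tau>0$,
\begin{align*}
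\delta^2\leq 2\Pr\big[W^w(Z|V)>\tau Q(Z)\big]+\tau\,\frac{|\cM|}{|\cV|}\ .
\end{align*}
\end{lemma}

\begin{proof}
The likelihood ratio $\mu/\nu$ at the point $(M,S,Z)$ is
\begin{align*}
L=|\cM|\sum_{v}P_{V|Z}(v|Z)\,\mathbf{1}\big[\Ext(v,S)=\Ext(V,S)\big]\ .
\end{align*}
Fix $(V,Z)$ and average over the seed. By two-universality, the terms with
$v\neq V$ contribute at most $1$ in total. Hence
\begin{align}\label{eq:first}
\E[L\,|\,V,Z]\leq 1+T\ ,\qquad\text{where }T=|\cM|\,P_{V|Z}(V|Z)\ .
\end{align}
The function $2-2/\sqrt t$ is increasing and concave, and it lies below both $2$
and its tangent $t-1$. So~\eqref{eq:hellinger} and Jensen's inequality give
\begin{align*}
\delta^2\leq\E\big[2-2L^{-1/2}\big]\leq\E\big[2-2(1+T)^{-1/2}\big]
\leq\E\min\{2,T\}\ .
\end{align*}
If $W^w(Z|V)>\tau Q(Z)$, bound the minimum by $2$. Otherwise bound it by
\begin{align*}
T=\frac{|\cM|}{|\cV|}\,\frac{W^w(Z|V)}{P(Z)}
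\leq\tau\,\frac{|\cM|}{|\cV|}\,\frac{Q(Z)}{P(Z)}\ .
\end{align*}
Since $Z$ has distribution $P$, we have $\E[Q(Z)/P(Z)]\leq1$, and the claim
follows. \qed
\end{proof}

For a balanced hash function, this experiment is exactly the protocol with a
uniform message. For other hash functions we lose a constant factor.

\begin{lemma}\label{lem:protocol}
We have $\bar\Delta\leq2\delta$ and $\erm\leq4\max_w\delta$. If $\Ext$ is
balanced, then $\bar\Delta=\delta$ and $\erm=\max_w\delta$.
\end{lemma}

\begin{proof}
Let $\mu'=P_{MSZ}$ be the distribution in the protocol, so that
$\bar\Delta=d(\mu',\nu)$. If $\Ext$ is balanced, then $\mu'=\mu$ and
$P_{SZ}=P_S\times P$, which gives both equalities. In general, $Z$ has the same
distribution given $(M,S)$ under $\mu$ and $\mu'$. Thus $d(\mu,\mu')$ is the
distance between their $(M,S)$-marginals. This is at most $\delta$, because
$\mu'$ and $\nu$ have the same $(M,S)$-marginal. Therefore
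$d(\mu',\nu)\leq2\delta$. Passing to the $(S,Z)$-marginals gives
$d(\nu,U\times P_{SZ})\leq2\delta$, and we add the two bounds. \qed
\end{proof}

\begin{mdframed}
\subsection{Example: Channels with Memory}

Suppose that, for some $H$ and every $\gamma>0$, the probability of
$W^w(Z|V)>2^{-n(H-\gamma)}$ tends to zero uniformly in $w$. Take $Q$ uniform and
$\tau=|\cZ|^n2^{-n(H-\gamma)}$. Then $\erm\to0$ whenever
\begin{align*}
\log|\cM|\leq\log|\cV|-n\big(\log|\cZ|-H+2\gamma\big)\ .
\end{align*}
This is the rate of~\cite[Lemma~11]{hmw}.

The finite-length bound of~\cite{hmw} follows from~\eqref{eq:first} as well,
since~\eqref{eq:first} holds for any pair $(V,Z)$ independent of the seed. Let
$G$ be the event $W^w(Z|V)\leq\tau Q(Z)$, of probability $1-\varepsilon>0$.
Define $\delta_G$, $L_G$ and $T_G$ as above, from the distribution of $(V,Z)$
conditioned on $G$ and its $Z$-marginal. By Cauchy--Schwarz
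and~\eqref{eq:first},
\begin{align*}
4\delta_G^2\leq\E[L_G|G]-1\leq\E[T_G|G]
\leq|\cM|\sum_z\max_v P_{VZ|G}(v,z)\leq\frac{\tau|\cM|}{(1-\varepsilon)|\cV|}\ .
\end{align*}
Both $\mu$ and $\nu$ are linear in the distribution of $(V,Z)$, so
\begin{align*}
\delta\leq\varepsilon+(1-\varepsilon)\delta_G
\leq\varepsilon+\tfrac12\sqrt{\tau|\cM|/|\cV|}\ .
\end{align*}
With $Q$ uniform and $\tau=\kappa|\cZ|^n$, this is~\cite[Lemma~10]{hmw} for
balanced hash functions. (Balance is implicit there, as $V$ is taken to be
uniform.)
\end{mdframed}

\section{Achievable Rate}\label{sec:rate}

From now on, each state $q$ in a finite set specifies a symmetric channel $W_q$
from $\cX$ to $\cZ$. A strategy is a sequence $w=(q_1,\dots,q_n)$ in which each
$q$ occurs $nf_q$ times, and
\begin{align*}
W^w(z|v)=\prod_{i=1}^n W_{q_i}(z_i|x_i)\ ,\qquad x=\ECC(v)\ .
\end{align*}
Let $Q_q$ be the output distribution of $W_q$ for a uniform input. By the
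condition on the columns, $Q_q$ is constant on each block. By the condition on
the rows, the distribution of
\begin{align}\label{eq:density}
\log\frac{W_q(Z|x)}{Q_q(Z)}\ ,\qquad Z\text{ drawn from }W_q(\cdot|x)\ ,
\end{align}
is therefore the same for every $x$. Averaging over $x$ shows that its mean is
$I_q(X;Z)$. Call its variance $\sigma_q^2$, and put
\begin{align*}
I=\sum_q f_q\,I_q(X;Z)\ ,\qquad\sigma^2=\sum_q f_q\,\sigma_q^2\ .
\end{align*}

\begin{lemma}\label{lem:rate}
Let $g>0$ and $\log|\cM|\leq\log|\cV|-nI-g$. For every encoder and every
strategy,
\begin{align}\label{eq:eta}
\delta\leq\eta:=\sqrt{8n\sigma^2/g^2+2^{-g/2}}\ .
\end{align}
\end{lemma}

\begin{proof}
Take $Q(z)=\prod_iQ_{q_i}(z_i)$ and $\tau=2^{nI+g/2}$. Given $V$, the quantity
$\log\big(W^w(Z|V)/Q(Z)\big)$ is a sum of independent terms of the
form~\eqref{eq:density}. It has mean $nI$ and variance $n\sigma^2$, whatever the
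codeword and the order of the states. By Chebyshev's inequality, it exceeds
$\log\tau$ with probability at most $4n\sigma^2/g^2$. Now apply
Lemma~\ref{lem:bound}. \qed
\end{proof}

\section{Secrecy for Arbitrary Message Distributions}\label{sec:arbitrary}

We have bounded the average of the numbers $\Delta_m$. It remains to see when
they are all equal.

\begin{lemma}\label{lem:translate}
If hash function and encoder are linear and each $W_q$ is symmetric under
translations, then $d(P_{s,m},P)=d(P_{s,0},P)$ for all $s$ and $m$.
\end{lemma}

\begin{proof}
Choose $u$ with $\Ext(u,s)=m$ and let $c=\ECC(u)$. Let $\pi$ be the permutation
of $\cZ^n$ that acts in position $i$ as the permutation $\pi_{c_i}$ of the
channel $W_{q_i}$. Then $W^w(\pi(z)|v+u)=W^w(z|v)$ for all $v$ and $z$.
Averaging over $v$ in the kernel of $\Ext(\cdot,s)$ gives
$P_{s,m}(\pi(z))=P_{s,0}(z)$. Averaging over all $v$ gives $P(\pi(z))=P(z)$. A
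permutation preserves the variational distance. \qed
\end{proof}

Additive-noise channels and erasure channels over any abelian group are
symmetric under translations. On the two smallest fields the condition is
automatic.

\begin{lemma}\label{lem:small}
Every symmetric channel with input alphabet $\mathbb{Z}/2$ or $\mathbb{Z}/3$ is
symmetric under translations.
\end{lemma}

\begin{proof}
It suffices to show that, within each block, every column occurs as often as its
cyclic shift. Matching columns to their shifts then defines $\pi_1$, and we take
$\pi_a=\pi_1^a$. Consider a block of $N$ non-constant columns, and recall that
each value occurs equally often in all rows.

If the columns contain two distinct values, one of these occurs exactly once per
column. Its position determines the column, and all positions are equally
frequent.

If they contain three distinct values, the six arrangements form two orbits
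under the shift. Two arrangements from different orbits agree in exactly one
position, and no other arrangement has that value there. Their multiplicities
thus add up to $N/3$. As this holds for every such pair, the multiplicity is
constant on each orbit. \qed
\end{proof}

We now obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $\Ext$ be a two-universal hash function with an inverter, and let $\ECC$ be
any encoder. Let the adversary choose, independently of the seed, any sequence
of $n$ states with frequencies $f_q$, where each $W_q$ is symmetric. Suppose
that
\begin{align*}
\log|\cM|\leq\log|\cV|-n\sum_qf_q\,I_q(X;Z)-g
\end{align*}
for some $g>0$, and let $\eta$ be as in~\eqref{eq:eta}.
\begin{enumerate}[label=(\alph*)]
\item The protocol satisfies $\erm\leq4\eta$.
\item If $\Ext$ is used with an offset, then $\emt\leq4\eta$.
\item If $\Ext$ and $\ECC$ are linear and each $W_q$ is symmetric under
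translations, then $\emt\leq2\erm\leq2\eta$ without an offset. The condition on
the channels always holds for $\cX=\mathbb{Z}/2$ and $\cX=\mathbb{Z}/3$.
\end{enumerate}
For fixed channels and $g=n^{2/3}$, we have $\eta\to0$. In each of the three
cases, the message length~\eqref{eq:length} is thus reached up to $o(n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rate}, $\delta\leq\eta$ for every strategy. Part~(a) follows
from Lemma~\ref{lem:protocol}.

For~(b), let $B$ be the offset. Since $m-B$ is uniform, the value of $\Delta_m$
in the scheme with offset is $\E_{S,B}\,d(P_{S,m-B},P)=\bar\Delta\leq2\delta$ for
every $m$. Now use~\eqref{eq:triangle}.

For~(c), the hash function is balanced, so Lemmas~\ref{lem:translate}
and~\ref{lem:protocol} give $\Delta_m=\bar\Delta=\delta$ for every $m$, and
$\erm=\max_w\delta$. Again use~\eqref{eq:triangle}. The last sentence of~(c) is
Lemma~\ref{lem:small}. \qed
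\end{proof}

If the code achieves the Shannon capacity $C_R$ of the receiver's channel, the
scheme achieves the rate $C_R-I$. This is the secrecy capacity under the standing
assumption of~\cite{hmw} that uniform inputs are optimal. The offset adds
$\log|\cM|$ bits to the seed. Like the rest of the seed, it can be reused for $t$
blocks at the cost of a factor $t$ in $\emt$, because for fixed messages and
states the blocks are independent given the seed (see~\cite[Lemma~4.2]{bt}).

\begin{mdframed}
\subsection{Example: Why Further Hypotheses are Needed}\label{sec:counter}

Let $F=\GF(2^k)$ with $k$ even, and let $\Tr\colon F\to\GF(2)$ be the trace. For
$\cV=F^2$ and $\cM=\cS=F$, put
\begin{align*}
\Ext((x,y),s)=sx+y/s\quad(s\neq0)\ ,\qquad\Ext((x,y),0)=y\ .
\end{align*}
The kernels are the distinct lines $y=s^2x$, so this linear hash function is
two-universal. For $s\neq0$, the inverter outputs $(x,s^2x+sm)$ with $x$ uniform.
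Since $\Tr(a^2)=\Tr(a)$,
\begin{align*}
\Tr(xy)=\Tr\big((1+m)sx\big)\ .
\end{align*}
This bit is zero for $m=1$ and uniform for $m=0$. Hence $\emt\geq\frac12-o(1)$ as
$k\to\infty$ if the adversary can compute $\Tr(xy)$ whenever $x\neq0$. (The same
identity underlies the known small Kakeya sets in characteristic two,
see~\cite{ss}.)

\paragraph{A nonlinear hash function on binary channels.}
Consider the bijection $\Phi(x,y)=(x,u)$, where $u=xy$ for $x\neq0$ and $u=y$ for
$x=0$. Transmit the $n=2k$ bits of $\Phi(V)$, in a basis in which $\Tr(u)$ is one
of the coordinates. This is the protocol for the identity encoder and the
balanced two-universal hash function $\Ext(\Phi^{-1}(\cdot),s)$. Let one state be
noiseless, with frequency $0<f<\frac12$, and let the other output a random bit.
The message length $n/2$ is below the value $n(1-f)$ of~\eqref{eq:length} by a
constant fraction of $n$. Yet the adversary can read $\Tr(u)$. So
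\cite[Theorem~4]{hmw}, as stated, fails for arbitrary messages.

\paragraph{A linear hash function without translation symmetry.}
Suppose an alphabet $\cX$ is divided into classes of size at least $r$. Arrange
each class in a circle, and let the channel advance its input by a uniform number
of steps in $\{0,\dots,r-1\}$. Every row and every column has exactly $r$ nonzero
entries, all equal to $1/r$. This channel is strongly symmetric, has
$I=\log(|\cX|/r)$, and reveals the class of its input.

Write $x$ and $y$ in trace-dual bases, so that $\Tr(xy)=\sum_jx_jy_j$. Transmit
the $n=k/2$ symbols $(x_{2i-1},x_{2i},y_{2i-1},y_{2i})\in\GF(2)^4$. The value of
$x_{2i-1}y_{2i-1}+x_{2i}y_{2i}$ divides the alphabet into classes of sizes $10$
and $6$, and we take $r=6$. Then~\eqref{eq:length} equals $n\log6>2.5\,n$, while
the message length is $2n$. The adversary nevertheless learns $\Tr(xy)$. Thus the
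condition on the channels cannot be dropped from Theorem~\ref{thm:main}(c).

\paragraph{The reduction over a prime field.}
Now let $\cX=\cM=\cS=\mathbb{Z}/101$ and $n=2$, with the identity encoder and the
linear two-universal hash function $\Ext((x,y),s)=y-sx$. Let $\psi$ equal $1$ on
the $51$ squares, including zero, and $-1$ on the $50$ non-squares. Use the
channel above for these two classes, with $r=50$. Lemmas~\ref{lem:bound}
and~\ref{lem:protocol}, with $Q$ uniform and $\tau=(101/50)^2$, give
$\erm\leq\sqrt{101}/50<0.21$.

The adversary can test whether $\psi(s)\psi(x)\psi(y)=1$. For $m=0$ we have
$y=sx$, so this holds with probability at least $(100/101)^2>0.98$. For a uniform
message, $s$, $x$ and $y$ are independent and uniform, and the probability is
$(1+101^{-3})/2<0.51$. It is therefore below $0.51$ for some fixed message, and
$\emt>0.47>2\erm$. This contradicts~\cite[Theorem~3]{hmw}.
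\end{mdframed}

\section{Conclusion and Outlook}\label{sec:conclusion}

Secrecy for random messages against adversarially ordered symmetric states
follows from the estimate~\eqref{eq:first}, together with the fact that the mean
and variance of a sum of independent terms do not depend on their order. It
extends to arbitrary messages when an offset or a translation makes all messages
equivalent.

It remains open whether every linear two-universal hash function, with a linear
encoder over $\mathbb{Z}/p$ for $p\geq5$, reaches the length~\eqref{eq:length}
for arbitrary messages on all symmetric channels without an offset. Our examples
show that the corresponding statement over the group $\GF(2)^4$ is false, and
that a proof for all primes cannot go through the inequality $\emt\leq2\erm$.

\end{document}
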